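\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Comment}
\newcommand{\R}{\mathbb R}
\newcommand{\cx}{\mathcal X}
\newcommand{\ch}{\mathcal H}
\newcommand{\cd}{\mathcal D}
\newcommand{\out}{\mathrm{out}}
\newcommand{\high}{\mathrm{high}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tO}{\tilde O}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator*{\E}{\mathbb E}

\title{Learning Compositional Kernels of Any Depth\\ in Subquadratic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a kernel assembled from explicit features by averaging,
multiplication and pooling can be learned from $m$ examples, at the optimal
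statistical rate, in time $m^{1+\omega/3}\le m^{1.791}$. Here $\omega$ is the
exponent of matrix multiplication, and we omit a factor polynomial in $\log m$
and in the size of the kernel's description. The guarantee holds for every
distribution and every convex Lipschitz loss, a setting in which the kernel
trick and random features both take quadratic time. The depth is arbitrary and
the degree may be exponential. The result covers the kernels of computation
skeletons and the ReLU convolutional neural tangent kernel.
\end{abstract}

\section{Introduction}

Compositional kernels are built the way neural networks are, by alternating
local averages with nonlinear maps~\cite{ChoSaul,Mairal}. They describe wide
networks at initialization~\cite{DFS} and in the linearized regime of
training~\cite{Jacot,Arora}. They also come with a guarantee that holds for
every distribution. From $m$ examples one can compete with all functions of
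norm $B$, under a convex $\rho$-Lipschitz loss, up to an excess loss of
$O(\rho B/\sqrt m)$. The price is a running time quadratic in $m$.

Random features~\cite{RR} were introduced to lower this price. Daniely,
Frostig, Gupta and Singer~\cite{DFGS} designed a scheme for compositional
kernels in which a feature often costs only constant time. With $q$ features,
however, their bound has an extra term $\rho B/\sqrt q$. Retaining the optimal
rate takes about $m$ features per example, and the total is again quadratic.

Later methods meet the same obstacle. Sketches for polynomial and neural
kernels~\cite{Ahle,Zandieh,Han} and adaptive Nystr\"om
sampling~\cite{MuscoMusco} spend, per example, at least the statistical
dimension of the data, which at the accuracy needed here can be of order $m$.
Faster algorithms are known for the square loss~\cite{Falkon}, and for
multiplying by Gaussian kernel matrices that are essentially
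sparse~\cite{IKSW}. On the negative side, Cesa-Bianchi, Mansour and
Shamir~\cite{CMS} proved that an algorithm which reads $Q$ entries of the
kernel matrix may suffer optimization error $\Omega(Q^{-1/4})$ under the
absolute loss. Error $m^{-1/2}$ thus requires $\Omega(m^2)$ entries. At much
higher accuracy, nearly quadratic time is conditionally necessary for all
algorithms~\cite{BIS}.

We prove that the compositional structure is by itself enough to get below
quadratic time, with no statistical loss and no assumption on the data. For
every kernel computed by a circuit of size $s$, we obtain excess loss
$2\rho B/\sqrt m$ in time $m^{1+\omega/3}\,\poly(s,\log m)$. The exponent is
below $2$ already with Strassen's algorithm. It is below $1.791$
by~\cite{Alman}, and a recent preprint~\cite{OpenAI} brings it arbitrarily
close to $7/4$. To our knowledge, no bound of the form $m^{2-c}$ was known for
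deep compositional kernels in this setting. The kernel need not have bounded
random features, so inputs on $\mathbb S^{d-1}$, for which~\cite{DFGS} ruled
out norm-efficient schemes when $d\ge3$, cause no difficulty.

The paper is organized as follows. Sec.~\ref{sec:circuits} defines kernel
circuits and derives the learning guarantee from an approximation theorem.
Sec.~\ref{sec:basic} treats two basic operations. The first splits a feature
vector into an $r$-dimensional \emph{head} and a \emph{tail} whose covariance is
about $1/r$ even after the tail is normalized. The normalization is what lets us
handle depth, since later gates may amplify a tail exponentially. The second
operation sketches a tensor product.

Sec.~\ref{sec:comp} contains the main construction. We split every gate and
expand the kernel by the number of tails in each term. In a term with few
tails, we keep the first tail and replace everything else by $r^2$ random
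features. The small covariance of that tail lowers the variance from $r^{-2}$
to $r^{-3}$. The terms with many tails are negligible except on about a $1/r$
fraction of the pairs of examples, and these pairs fall into the buckets of a
few hash tables. Both parts reduce to products of $r\times r$ matrices. With
$r\approx m^{1/3}$, both cost $r^\omega$ per example. Finally,
Sec.~\ref{sec:skel} converts computation skeletons and neural kernels into
circuits.

Several ingredients have precedents. Removing a low-rank part before sampling
is the idea of Hutch++~\cite{Hutch}. Truncating at every node of a tree is the
idea of the hierarchical SVD~\cite{Grasedyck}, and sparse corrections to random
features appear in~\cite{Scatter}. Our splitting procedure is related to
Forster's transform~\cite{Forster} and to the iteration for Lewis
weights~\cite{CohenPeng}. The recursive sketch adapts that of Ahle et
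al.~\cite{Ahle}. Evaluating polynomials by fast matrix multiplication goes back
to Brent and Kung~\cite{BrentKung}.

\section{Background and notation}

All spaces are real. We identify $a\otimes b$ with the matrix $ab^\top$ and
give tensor products the Euclidean (Frobenius) norm. The operator norm is
$\|\cdot\|_{\rm op}$. For a kernel $k$ on $\cx$ we write $\ch_k$ for its
reproducing kernel Hilbert space and $\|\cdot\|_k$ for the norm. For a
distribution $\chi$ on $\cx$, the norm of $L^2(\chi)$ is $\|\cdot\|_\chi$. All
maps are assumed measurable. We use two standard results.

\begin{theorem}[see {\cite[Theorem 2]{DFGS}}]\label{thm:embed}
If $k(x,x')=\inner{\phi(x),\phi(x')}$, then $\ch_k$ consists of the functions
$f=\inner{w,\phi(\cdot)}$, and $\|f\|_k$ is the least norm of a vector $w$ that
represents $f$.
\end{theorem}

\begin{theorem}[Matrix Chernoff bound~\cite{Tropp}]\label{thm:chernoff}
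Let $X$ be a sum of independent positive semi-definite $n\times n$ matrices,
each of operator norm at most $R$, with $\E X=I$. For $0<\epsilon\le1$,
$\Pr(\|X-I\|_{\rm op}>\epsilon)\le 2n\,e^{-\epsilon^2/(3R)}$.
\end{theorem}
\noindent A deterministic summand is exempt from the norm condition, as it can
be cut into small pieces.

A loss $\ell(\hat y,y)$ is always convex and $\rho$-Lipschitz in
$\hat y\in\R$. For a distribution $\cd$ on examples we let
$L_\cd(f)=\E_{(x,y)\sim\cd}\ell(f(x),y)$.

Time is measured in operations on real numbers. Square roots, uniform and
Gaussian samples, and subgradients of $\ell$ have unit cost. We fix
$\omega\in(2,3)$ such that $n\times n$ matrices can be multiplied in time
$O(n^\omega)$. One may take $\omega=2.372$~\cite{Alman}. Positive definite
matrices can be inverted and Cholesky-factored within the same
bound~\cite{BunchHopcroft}.

\section{Kernel circuits}\label{sec:circuits}

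Fix a set $[P]$ of \emph{positions}, such as the pixels of an image. A
\emph{kernel circuit} is a directed acyclic graph in which each gate $v$
computes a feature map $\phi_v$ on $\cx\times[P]$ from those of its children
$v_1,v_2$, which may coincide. There are four kinds of gates.
\begin{itemize}
\item \emph{Input.} $\phi_v(x,i)$ is an explicit vector of norm at most $1$.
\item \emph{Sum.}
$\phi_v(x,i)=a_1(x,i)\phi_{v_1}(x,i)\oplus a_2(x,i)\phi_{v_2}(x,i)$, where
$a_1^2+a_2^2\le1$.
\item \emph{Product.} $\phi_v(x,i)=\phi_{v_1}(x,i)\otimes\phi_{v_2}(x,i)$.
\item \emph{Pooling.} $\phi_v(x,i)=\sum_jA_{ij}(x)\phi_{v_1}(x,j)$, where
$\sum_j|A_{ij}(x)|\le1$.
\end{itemize}
Every gate keeps the features in the unit ball. We write $k_v$ for the kernel
of $\phi_v$. The circuit computes the kernel
$k(x,x')=\inner{\phi_\out(x,1),\phi_\out(x',1)}$, where $\out$ is its last
gate. It has \emph{size} $s$ if $s$ bounds the number of gates, the number of
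positions, the dimension of the inputs, and the time needed to compute the
inputs and coefficients from $x$. A value $k(x,x')$ can be computed in time
$\poly(s)$. Note that repeated squaring allows the degree to be exponential
in~$s$.

\begin{theorem}[Learning in subquadratic time]\label{thm:learn}
Let $k$ be computed by a circuit of size $s$. There is a randomized algorithm
that, given $B$, $\rho$ and $m$ i.i.d.\ examples from any distribution $\cd$,
returns a predictor $\hat f$ with
\[
\E L_\cd(\hat f)\le\inf_{\|f\|_k\le B}L_\cd(f)+\frac{2\rho B}{\sqrt m}\,.
\]
Its expected running time is $m^{1+\omega/3}\,\poly(s,\log m)$. Within the same
bound it evaluates $\hat f$ on $m$ fresh points from $\cd$.
\end{theorem}

The excess loss is that of exact kernel learning, which is optimal up to a
constant factor (see~\cite[Sec.~3]{DFGS}). We derive the theorem from the
following one, which is proved in Sec.~\ref{sec:comp}. From now on $\tO$ hides
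factors polynomial in $s$ and $\log r$.

\begin{theorem}[Function approximation]\label{thm:apx}
Let $k$ be computed by a circuit of size $s$, let $\chi$ be a distribution on
$\cx$, and let $r\ge Cs$ be a power of two, where $C$ is a large absolute
constant. Using $s(s+1)r$ samples from $\chi$ and time $\tO(r^{\omega+1})$, one
can draw a kernel $k'$ and a function $\tilde k:\cx\times\cx\to\R$ with the
following properties.
\begin{enumerate}
\item[(i)] $\E k'(x,x)\le1$ for all $x$. For every $f\in\ch_k$ there is a
random $f'\in\ch_{k'}$ with
\[
\E\|f'\|_{k'}^2\le\|f\|_k^2\qquad\text{and}\qquad
\E\|f-f'\|_\chi^2\le\tO(r^{-3})\,\|f\|_k^2\,.
\]
\item[(ii)] $\E|\tilde k(x,x')-k'(x,x')|\le3r^{-7}$ for all $x,x'$.
\item[(iii)] Given $n\le r^3$ fresh samples $x_1,\dots,x_n$ from $\chi$, the
$n$ sums $\sum_{j<i}\alpha_j\tilde k(x_j,x_i)$ can be computed in expected time
$\tO(r^{\omega+3})$, even if each $\alpha_i$ is revealed only after the $i$'th
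sum has been reported.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Let $\chi$ be the marginal of $\cd$. Choose $r=m^{1/3}\poly(s,\log m)$ so that
Theorem~\ref{thm:apx} applies, $r^3\ge2m$, and the factor $\tO(r^{-3})$ in (i)
is at most $1/(16m)$. Draw $k'$ and $\tilde k$ from $s(s+1)r$ of the examples.
If this number exceeds $m/2$, then $m\le\poly(s)$, and we take $k'=\tilde k=k$
instead. In either case $n\ge m/2$ unused examples $(x_i,y_i)$ remain.

Put $\eta=B/(\rho\sqrt n)$. For $i=1,\dots,n$ let
$\hat f_i=\sum_{j<i}\alpha_j\tilde k(x_j,\cdot)$, let $g_i$ be a subgradient of
$\ell(\cdot,y_i)$ at $\hat f_i(x_i)$, and set $\alpha_i=-\eta g_i$. Return
$\hat f_i$ for a uniformly random $i$. The running time follows from (iii).
Test points are handled by appending them with zero coefficients.

Fix $f$ with $\|f\|_k\le B$, take $f'$ from (i), and let
$f_i=\sum_{j<i}\alpha_jk'(x_j,\cdot)$. Expanding $\|f_{i+1}-f'\|_{k'}^2$ and
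summing over $i$ gives
\[
\sum_ig_i\,\big(f_i(x_i)-f'(x_i)\big)\le\frac{\|f'\|_{k'}^2}{2\eta}
+\frac{\eta\rho^2}2\sum_ik'(x_i,x_i)\,.
\]
The right-hand side has expectation at most $\rho B\sqrt n$. By convexity,
\[
\ell(\hat f_i(x_i),y_i)-\ell(f'(x_i),y_i)\le
g_i\,\big(f_i(x_i)-f'(x_i)\big)+\rho\,|\hat f_i(x_i)-f_i(x_i)|\,.
\]
Since $|\alpha_j|\le\eta\rho$, property (ii) gives
$\E|\hat f_i(x_i)-f_i(x_i)|\le3B\sqrt n\,r^{-7}\le B/(4\sqrt m)$. Property (i)
gives $\E L_\cd(f')\le L_\cd(f)+\rho B/(4\sqrt m)$. The example $(x_i,y_i)$ is
independent of $\hat f_i$ and $f'$. Averaging over $i$, we get
$\E L_\cd(\hat f)-L_\cd(f)\le(\sqrt2+\frac14+\frac14)\rho B/\sqrt m$.
\end{proof}

\section{Schemes for basic operations}\label{sec:basic}

\paragraph{Splitting a feature vector.}
For a vector $z$ define
\[
\|z\|_+=\big(\|z\|^2+2^{-s}\big)^{1/2}\qquad\text{and}\qquad
\bar z=z/\|z\|_+\,.
\]
Thus $\bar z$ is nearly a unit vector unless $z$ is exponentially short.

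\begin{lemma}\label{lem:split}
Let $u$ be a random vector in the unit ball of $\R^{r^2}$. From $(s+1)r$
independent copies of $u$ one can construct, in time $O(sr^{\omega+1})$, a
linear isometry $u\mapsto(h,z)\in\R^r\oplus\R^{r^2+r}$ such that
\[
\tau:=\big\|\E_u\bar z\bar z^\top\big\|_{\rm op}\qquad\text{satisfies}\qquad
\E\tau=O\big(s^2\log(2rs)/r\big)\,.
\]
The isometry can be applied to $r$ vectors in time $O(r^{\omega+1})$.
\end{lemma}

\begin{proof}
Let $q=r/(90s^2\ln(4sr^3))$ and $w_0\equiv1$. In round $t=0,\dots,s$ draw $r$
fresh copies $u_1,\dots,u_r$ and set
\[
\hat\Sigma_t=I+\frac qr\sum_{i=1}^rw_t(u_i)\,u_iu_i^\top\,,\qquad
w_{t+1}(u)=\min\Big\{2^{t+1},\ \frac1{u^\top\hat\Sigma_t^{-1}u}\Big\}\,.
\]
Write $\hat\Sigma_s=I+UU^\top$, where $U$ has $r$ columns, and factor
$I+U^\top U=R^\top R$. Define
\[
h=R^{-\top}U^\top u\,,\qquad z=\big(u-UR^{-1}h,\ R^{-1}h\big)\,.
\]
Direct expansion and the Woodbury identity give
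$\|z\|^2=\|u\|^2-\|h\|^2=u^\top\hat\Sigma_s^{-1}u$, so the map is an isometry.
Applying it to $r$ vectors takes $O(r)$ products of $r\times r$ matrices. The
same formulas evaluate the weights in each round.

Let $\Sigma_t=I+q\E_u[w_t(u)uu^\top]$, and let $\mathcal E_t$ be the event that
$e^{-1/s}\Sigma_t\preceq\hat\Sigma_t\preceq e^{1/s}\Sigma_t$. We claim that on
$\mathcal E_0\cap\dots\cap\mathcal E_t$, throughout the unit ball,
\begin{equation}\label{eq:ratio}
e^{-2t/s}\,w_t\le w_{t+1}\le2e^{2t/s}\,w_t\,.
\end{equation}
For $t=0$ this says $1\le w_1\le2$, which holds since $\hat\Sigma_0\succeq I$.
The claim for $t-1$ gives
$e^{-2(t-1)/s}\Sigma_{t-1}\preceq\Sigma_t\preceq2e^{2(t-1)/s}\Sigma_{t-1}$, and
therefore
$e^{-2t/s}\hat\Sigma_{t-1}\preceq\hat\Sigma_t\preceq2e^{2t/s}\hat\Sigma_{t-1}$.
In passing from $w_t$ to $w_{t+1}$, each argument of the minimum is thus
multiplied by a number in $[e^{-2t/s},2e^{2t/s}]$. This
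proves~\eqref{eq:ratio}.

Next we bound the probability that some $\mathcal E_t$ fails. If
$\mathcal E_0,\dots,\mathcal E_{t-1}$ hold and $1\le t\le s$,
then~\eqref{eq:ratio} gives $\Sigma_t\succeq e^{-2}\hat\Sigma_{t-1}$. Hence
$w_t(u)\,u^\top\Sigma_t^{-1}u\le e^2$, an inequality that also holds for $t=0$.
Conditionally on the earlier rounds,
$\Sigma_t^{-1/2}\hat\Sigma_t\Sigma_t^{-1/2}$ has mean $I$, and its random
summands have norm at most $e^2q/r$. By Theorem~\ref{thm:chernoff} with
$\epsilon=1/(2s)$, the event $\mathcal E_t$ fails with conditional probability
at most $2r^2\exp(-r/(12e^2qs^2))\le1/(2sr)$. So all the events hold with
probability at least $1-1/r$.

When they do, $\|z\|_+^{-2}\le w_{s+1}(u)\le2e^2w_s(u)$ and
$q\E_u[w_s(u)uu^\top]\preceq\Sigma_s\preceq e\hat\Sigma_s$. Since $z$ is an
isometric image of $\hat\Sigma_s^{-1/2}u$, we get $\tau\le2e^3/q$. In all other
cases $\tau\le1$.
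\end{proof}

\paragraph{Sketching a tensor product.}
A \emph{$\nu$-sketch} is a random linear map $S$ between Euclidean spaces such
that, for all $a$ and $b$, the variable $\inner{Sa,Sb}$ has mean $\inner{a,b}$
and variance at most $\nu\|a\|^2\|b\|^2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:fourth}
\E\|Sa\|^2\|Sb\|^2\le(1+\nu)\|a\|^2\|b\|^2\,.
\end{equation}

\begin{lemma}\label{lem:calculus}
A direct sum of $\nu$-sketches, independent or not, is a $\nu$-sketch. The
composition and the tensor product of a $\nu_1$-sketch and an independent
$\nu_2$-sketch are $\nu$-sketches with $1+\nu=(1+\nu_1)(1+\nu_2)$.
\end{lemma}

\begin{proof}
For a direct sum, the standard deviation is at most
$\sqrt\nu\sum_i\|a_i\|\|b_i\|\le\sqrt\nu\|a\|\|b\|$. For a composition,
condition on the first map and use~\eqref{eq:fourth}. Finally,
$S_1\otimes S_2=(S_1\otimes I)(I\otimes S_2)$, and each factor is a direct sum
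of copies of one sketch.
\end{proof}

The next sketch is a variant of the TensorSRHT of~\cite{Ahle} in which the
sampled entries form square blocks.

\begin{lemma}\label{lem:sketch}
Let $N\ge2$ and $b\le N$ be powers of two. There is a $\frac{36}{Nb}$-sketch
$S_b:\R^N\otimes\R^N\to\R^{Nb}$ that maps each $a\otimes a'$ to a list of $N/b$
outer products of vectors in $\R^b$. These vectors can be computed in time
$O(N\log N)$.
\end{lemma}

\begin{proof}
Let $J=N/b$, let $H$ be the orthogonal Hadamard matrix, and let $D,D'$ be
independent diagonal matrices of random signs. Map $M$ to $\hat M=HDMD'H^\top$.
Partition the rows, and independently the columns, uniformly at random into $J$
numbered sets of size $b$, with indicator vectors $\pi_l$ and $\pi'_l$. Output
the $J$ diagonal blocks of $\hat M$, multiplied by $\sqrt J$. The claims about
$a\otimes a'$ follow from the fast Hadamard transform.

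Fix $M,M'$, condition on the signs, and let $X$ be the entrywise product of
$\hat M$ and $\hat M'$. Put $\sigma_l=\pi_l-\mathbf 1/J$ and
$\sigma'_l=\pi'_l-\mathbf 1/J$. Since $\sum_l\sigma_l=\sum_l\sigma'_l=0$,
\[
\inner{S_bM,S_bM'}=J\sum_l\pi_l^\top X\pi'_l
=\inner{M,M'}+J\sum_l\sigma_l^\top X\sigma'_l\,.
\]
The last term has mean zero. By permutation invariance,
$\E\sigma_l\sigma_{l'}^\top=\frac{b(\delta_{ll'}-1/J)}{N-1}\Pi$, where $\Pi$
projects onto $\mathbf 1^\perp$. The second moment of that term is therefore
\[
J^2\,\frac{b^2(J-1)}{(N-1)^2}\,\|\Pi X\Pi\|^2\le4J\|X\|^2\,.
\]
Each entry of $\hat M$ is a bilinear form in the two sign vectors, with second
moment $\|M\|^2/N^2$. Khintchine's inequality, applied once for each vector,
bounds its fourth moment by $9\|M\|^4/N^4$. Hence
$\E\|X\|^2\le9\|M\|^2\|M'\|^2/N^2$.
\end{proof}

\section{Compositional schemes}\label{sec:comp}

We now prove Theorem~\ref{thm:apx}. Set
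\[
N=2r^2\,,\qquad\lambda=2\log_2r\,,\qquad T=\lceil7\lambda^2\ln r\rceil\,.
\]
Since $r\ge Cs$, we have $N\ge144sT$.

\paragraph{Expanding the kernel.}
Visit the gates in topological order. At an input gate let $u_v=\phi_v$. At any
other gate, let $u_v$ be the result of applying the gate's operation to the
heads of its children. Then $u_v(x,i)$ has norm at most $1$ and dimension at
most $r^2$. Apply Lemma~\ref{lem:split}, with fresh samples, to $u_v(x,i)$ for
$x\sim\chi$ and a uniform position $i$. This defines the head
$h_v(x,i)\in\R^r$, the tail $z_v(x,i)\in\R^N$ (padded with zeros), and a number
$\tau_v$ with $\E\tau_v=\tO(1/r)$. The construction takes time
$\tO(r^{\omega+1})$, and so does computing all the heads and tails of $r$
points.

The \emph{terms} of a gate $v$ are formal expressions, each of which defines a
feature map and has an \emph{order}. The \emph{trivial} term is $h_v$, of order
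$0$. The nontrivial terms are $z_v$, of order $1$, together with the following.
\begin{itemize}
\item At a sum gate, $a_1\theta$ for each nontrivial term $\theta$ of $v_1$, and
$a_2\theta$ for each nontrivial term $\theta$ of $v_2$. The order is that of
$\theta$.
\item At a pooling gate, $\sum_jA_{ij}(x)\theta(x,j)$ for each nontrivial term
$\theta$ of $v_1$. The order is that of $\theta$.
\item At a product gate, $\theta_1\otimes\theta_2$ for all terms $\theta_1$ of
$v_1$ and $\theta_2$ of $v_2$ that are not both trivial. The orders add.
\end{itemize}
So the order counts the tails in the expression. Let $k_\theta$ be the kernel of
$\theta$. The \emph{envelope} $|\theta|(x,i)$ is the number obtained from the
expression by replacing each head $h$ by $\|h\|$, each tail $z$ by $\|z\|_+$,
and each coefficient by its absolute value.

\begin{lemma}\label{lem:terms}
For every gate $v$, with sums ranging over its terms:
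\begin{enumerate}
\item[(a)] $k_v=\sum_\theta k_\theta$.
\item[(b)] $\sum_\theta|\theta|(x,i)^2\le e$ for all $x,i$.
\item[(c)] If $|\inner{\bar z_p(x,j),\bar z_p(x',j')}|\le\gamma$ for all gates
$p$ and positions $j,j'$, then every term of order $t$ satisfies
$|\inner{\theta(x,i),\theta(x',i')}|\le\gamma^t\,|\theta|(x,i)\,|\theta|(x',i')$.
\end{enumerate}
\end{lemma}

\begin{proof}
All three parts are by induction. For (a), substitute the expansions of the
children into the gate. The trivial terms on their own produce the kernel of
$u_v$, which is $k_{h_v}+k_{z_v}$. What remains are the terms in the list.

For (b), let $E_v$ be the supremum of the sum over $x$ and $i$. The terms $h_v$
and $z_v$ contribute $\|u_v\|^2+2^{-s}$. So $E_v-2^{-s}$ is at most $1$ at an
input gate, at most $\max(E_{v_1},E_{v_2})$ at a sum gate, and at most
$E_{v_1}E_{v_2}$ at a product gate. At a pooling gate it is at most $E_{v_1}$,
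because $(\sum_j|A_{ij}|c_j)^2\le\sum_j|A_{ij}|c_j^2$ for any numbers $c_j$. If
$v$ is the $l$'th gate, it follows that $E_v\le(1+2^{-s})^{2^l-1}\le e$.

Part (c) holds for a head by Cauchy--Schwarz and for a tail by assumption, and
each rule in the list preserves it.
\end{proof}

Let $k_\high$ be the sum of $k_\theta$, taken at position $1$, over the terms of
the output gate whose order exceeds $T$. It is a kernel, and $|k_\high|\le1$ by
(a).

\paragraph{Terms of low order.}
We first index the tails so that they can be sketched independently. This is the
device that makes an arithmetic circuit multiplicatively
disjoint~\cite{MalodPortier}. For an interval $I\subseteq[T]$, let $\phi_{v,I}$
be the direct sum of the terms of $v$ of order $|I|$, with the tails of each
term numbered from left to right by the elements of $I$. Then
$\phi_{v,\emptyset}=h_v$. For $I\ne\emptyset$, according to whether $v$ is a
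sum, pooling or product gate, $\phi_{v,I}$ equals
\begin{equation}\label{eq:rec}
a_1\phi_{v_1,I}\oplus a_2\phi_{v_2,I}\,,\qquad
\sum_jA_{ij}\,\phi_{v_1,I}(x,j)\,,\qquad\text{or}\qquad
\bigoplus_{I_1,I_2}\phi_{v_1,I_1}\otimes\phi_{v_2,I_2}\,,
\end{equation}
with one more direct summand $z_v$ when $|I|=1$. An input gate has only this
last summand. The pair $(I_1,I_2)$ ranges over the $|I|+1$ ways to cut $I$ into
an initial and a final segment.

Fix a gate $p$ and an order $t\in[T]$. For $j\in[P]$, run the recursion with
one change: when $I=\{1\}$, the summand $z_v(x,i)$ is replaced by the scalar
$\delta_{ij}$ if $v=p$, and is omitted if $v\ne p$. Let $c(x,j)$ be the result
at the output gate, the interval $[t]$ and position $1$. It lies in a space that
does not depend on $x$ or $j$. Every term is linear in its first tail. So, up to
a reordering of tensor factors, the direct sum of the output terms of order $t$
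whose first tail is $z_p$ is
\[
M_{p,t}(x)=\sum_jz_p(x,j)\otimes c(x,j)\,.
\]
The component of $\|z_p(x,j)\|_+\,c(x,j)$ that belongs to a term $\theta$ has
norm at most $|\theta|(x,1)$. Lemma~\ref{lem:terms} therefore gives
\begin{equation}\label{eq:context}
\|z_p(x,j)\|_+^2\,\|c(x,j)\|^2\le e
\end{equation}
and
\begin{equation}\label{eq:decomp}
k(x,x')=\inner{h_\out(x,1),h_\out(x',1)}
+\sum_{p,t}\inner{M_{p,t}(x),M_{p,t}(x')}+k_\high(x,x')\,.
\end{equation}

\begin{lemma}\label{lem:context}
For each $p,t$ there is a $\nu$-sketch $G_{p,t}$ into $\R^N$, with
$\nu=144sT/N\le1$, such that $G_{p,t}\,c(x,j)$ can be computed from $x$ and its
heads and tails in time $\tO(N)$.
\end{lemma}

\begin{proof}
We define a linear map $G_{v,I}$ into $\R^N$ for each pair $(v,I)$ of the
modified recursion. The map $G_{v,\emptyset}$ pads with zeros. For
$I\neq\emptyset$ there are at most $T+2$ direct summands. On those
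in~\eqref{eq:rec} apply $G_{v_1,I}$, $G_{v_2,I}$ or
$G_{v_1,I_1}\otimes G_{v_2,I_2}$, as appropriate, and leave the extra summand
unchanged. Regard each result as an element of $\R^N\otimes\R^N$, tensoring with
a fixed unit vector if needed, and apply a fresh copy of $S_1$ to each. Arrange
the outcomes as rows of an $N\times N$ matrix whose other rows are zero, and
apply one more fresh copy of $S_1$.

These maps do not depend on $x$ or on the position, so they commute with the
coefficients in~\eqref{eq:rec}. The sketched vectors can thus be computed by the
same recursion. There are $\tO(1)$ triples $(v,I,i)$, and each takes time
$\tO(N)$.

The map $G_{v,I}$ uses only randomness drawn at nonempty subintervals of $I$.
Hence $G_{v_1,I_1}$ and $G_{v_2,I_2}$ are independent, even when $v_1=v_2$. By
Lemma~\ref{lem:calculus} and induction, if $v$ is the $l$'th gate then $G_{v,I}$
is a $\nu'$-sketch with $1+\nu'\le(1+36/N)^{2l|I|}$. At the output gate this is
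at most $e^{72sT/N}\le1+\nu$.
\end{proof}

Let $S_r$ be an independent sketch from Lemma~\ref{lem:sketch} with $b=r$, and
put $Q_{p,t}=S_r\circ(\mathrm{id}\otimes G_{p,t})$. Our embedding and the kernel
$k'$ are
\[
\Psi(x)=h_\out(x,1)\oplus\bigoplus_{p,t}Q_{p,t}M_{p,t}(x)\,,\qquad
k'(x,x')=\inner{\Psi(x),\Psi(x')}+k_\high(x,x')\,.
\]

\begin{proof}[Proof of Theorem~\ref{thm:apx}(i)]
Condition on the heads and tails. Sketches are unbiased, so
$\E k'(x,x)=k(x,x)\le1$. By~\eqref{eq:decomp} and Theorem~\ref{thm:embed} we can
write
\[
f(x)=\inner{w,h_\out(x,1)}+\sum_{p,t}\inner{W_{p,t},M_{p,t}(x)}+f_\high(x)\,,
\]
where $\|w\|^2+\sum\|W_{p,t}\|^2+\|f_\high\|_{k_\high}^2=\|f\|_k^2$. Define $f'$
by replacing each middle summand with
$\inner{Q_{p,t}W_{p,t},Q_{p,t}M_{p,t}(x)}$. Theorem~\ref{thm:embed} and
unbiasedness give $\E\|f'\|_{k'}^2\le\|f\|_k^2$.

Consider one summand and drop its indices. Applying $\mathrm{id}\otimes G$ turns
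it into
\[
\sum_j\inner{G\,W^\top z_p(x,j),\ G\,c(x,j)}\,.
\]
By~\eqref{eq:context}, the standard deviation of this sum is at most
\[
\sqrt\nu\sum_j\|W^\top z_p(x,j)\|\,\|c(x,j)\|
\le\sqrt{e\nu}\sum_j\|W^\top\bar z_p(x,j)\|\,.
\]
Averaged over $x\sim\chi$, the variance is thus at most
$e\nu P^2\tau_p\|W\|^2$. Since $\|M(x)\|\le1$ by~\eqref{eq:decomp},
inequality~\eqref{eq:fourth} shows that applying $S_r$ adds at most
$\frac{36}{Nr}(1+\nu)\|W\|^2$ to the variance. Now use $\|W\|\le\|f\|_k$ and
remove the conditioning. As $\nu=\tO(r^{-2})$ and $\E\tau_p=\tO(r^{-1})$, the
summand has mean squared error $\tO(r^{-3})\|f\|_k^2$. There are at most
$sT=\tO(1)$ summands.
\end{proof}

\paragraph{Terms of high order.}
We locate the large values of $k_\high$ by hashing with random
hyperplanes~\cite{Charikar}. For each gate $v$ we draw $7\log_2r$ independent
tables. A table consists of $\lambda$ standard Gaussian vectors in $\R^N$ and a
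random function that assigns one of $r$ buckets to each pattern in
$\{\pm1\}^\lambda$, where a pattern is identified with its negation. For every
position $j$ with $\|\bar z_v(x,j)\|^2\ge\frac12$, the point $x$ is placed in the
bucket given by the signs of the inner products of $z_v(x,j)$ with the Gaussian
vectors. Two points are \emph{linked} if they share a bucket in some table.
Define
\[
\tilde k(x,x')=\inner{\Psi(x),\Psi(x')}
+k_\high(x,x')\cdot\mathbf 1[x,x'\text{ are linked}]\,.
\]
Recall that a random hyperplane separates two vectors at angle $\varphi$ with
probability $\varphi/\pi$.

\begin{proof}[Proof of Theorem~\ref{thm:apx}(ii)]
Condition on the heads and tails. Let $\gamma=\cos\frac\pi{2\lambda}$, so that
$2^{-1/2}\le\gamma\le e^{-1/\lambda^2}$. If the hypothesis of
Lemma~\ref{lem:terms}(c) holds, then (b), (c) and Cauchy--Schwarz give
$|k_\high(x,x')|\le e\gamma^T\le3r^{-7}$. Otherwise
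$|\inner{\bar z_v(x,j),\bar z_v(x',j')}|>\gamma$ for some $v,j,j'$. Both vectors
are then hashed, and up to sign their angle is below $\pi/(2\lambda)$. Each table
of $v$ links the points with probability at least $\frac12$, so they remain
unlinked with probability at most $r^{-7}$. Since $|k_\high|\le1$, the claim
follows.
\end{proof}

\paragraph{Running time.}
It remains to express both parts of $\tilde k$ through products of $r\times r$
matrices.

\begin{proof}[Proof of Theorem~\ref{thm:apx}(iii)]
We first compute $k_\high$ on all linked pairs, which does not involve the
coefficients $\alpha_i$. Fix a table of a gate $v$. Let $\bar z,\bar z'$ be the
normalized tails of two independent points at uniform positions. We have
$\E\inner{\bar z,\bar z'}^2\le\tau_v$. If both are hashed and the cosine of their
angle exceeds $\frac12$ in absolute value, then
$|\inner{\bar z,\bar z'}|>\frac14$. This has probability at most $16\tau_v$. For
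any other hashed pair, the patterns agree up to sign with probability at most
$2(2/3)^\lambda\le2/r$, and distinct patterns share a bucket with probability
$1/r$. The bucket sizes $n_1,\dots,n_r$ therefore satisfy
\begin{equation}\label{eq:buckets}
\E\sum_ln_l^2\le nP+n^2P^2\,(16\E\tau_v+3/r)=\tO(r^5)\,.
\end{equation}
The heads have dimension $r$. So all inner products between heads of points in
bucket $l$, at every gate and every pair of positions, cost
$\tO(\lceil n_l/r\rceil^2r^\omega)$. By~\eqref{eq:buckets} the expected total is
$\tO(r^{\omega+3})$. For a given pair of points, these numbers determine the
kernel of each $u_v$, and hence $k_{z_v}$ by subtraction. The
recursion~\eqref{eq:rec}, applied to kernels, then yields the contribution of
each order up to $T$ in time $\tO(1)$. Subtracting these from $k$ gives
$k_\high$. Repeated pairs are removed by sorting. Computing and hashing the
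tails takes time $\tO(r^{\omega+3})$, and the linked pairs add expected time
$\tO(r^5)$ to the evaluation of the sums.

We turn to $\Psi$. By Lemmas~\ref{lem:sketch} and~\ref{lem:context}, $\Psi(x)$
consists of $h_\out(x,1)$ and $\tO(r)$ blocks. Each block is an $r\times r$
matrix given as a sum of $P$ outer products. Process the points in batches of
$r$, and maintain the vector $\sum\alpha_j\Psi(x_j)$ over the earlier batches.
The factors of the outer products for a batch are found in time
$\tO(r^{\omega+1}+rN)$.

Fix a block. Let $W$ be that block of the maintained vector, and let the rows of
the $r\times r$ matrices $U_j,V_j$ be the factors of the $j$'th outer product of
each point in the batch. The block contributes
\[
\sum_j\operatorname{diag}(U_jWV_j^\top)\qquad\text{and}\qquad
\sum_{j,j'}(U_jU_{j'}^\top)\odot(V_jV_{j'}^\top)
\]
to the inner products with the maintained vector and to the Gram matrix of the
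batch, where $\odot$ is the entrywise product. Given these, the required sums
can be reported one at a time, in time $O(r)$ each. At the end of the batch we
add $\sum_jU_j^\top\operatorname{diag}(\alpha)V_j$ to $W$. The head
$h_\out(x,1)$ is treated as one more block. A batch thus costs
$\tO(r^{\omega+1})$, and there are at most $r^2$ batches.
\end{proof}

The construction also applies to a fixed set of points.

\begin{corollary}[Kernel matrix products]
Let $K$ be the kernel matrix of any $n$ points under a circuit of size $s$. Given
$\alpha\in\R^n$ and $0<\epsilon\le1$, one can compute a vector $\hat y$ with
$\E\|\hat y-K\alpha\|^2\le\epsilon^2\alpha^\top(K+I)\alpha$ in expected time
$(n/\epsilon^2)^{1+\omega/3}\,\poly(s,\log(n/\epsilon))$.
\end{corollary}

\begin{proof}
Let $\chi$ be uniform on the points, let $K'$ and $\tilde K$ be the matrices of
$k'$ and $\tilde k$, and return $\tilde K\alpha$. For
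$f=\sum\alpha_ik(x_i,\cdot)$, the proof of (i) allows us to take
$W_{p,t}=\sum\alpha_iM_{p,t}(x_i)$, and likewise for $w$ and $f_\high$. Then
$f'=\sum\alpha_ik'(x_i,\cdot)$, so
$\E\|K'\alpha-K\alpha\|^2\le\tO(n/r^3)\,\alpha^\top K\alpha$. The entries of
$\tilde K-K'$ lie in $[-1,1]$, so (ii) bounds its expected squared Frobenius norm
by $3n^2r^{-7}$. It suffices to take $r^3=\tO(n/\epsilon^2)$. The
bound~\eqref{eq:buckets} still holds, since a sum over all pairs of points is
$n^2$ times an expectation over two independent draws from $\chi$.
\end{proof}

\section{Computation skeletons and neural kernels}\label{sec:skel}

A \emph{conjugate activation} is a function $\hat\sigma(t)=\sum_ia_it^i$ on
$[-1,1]$ with $a_i\ge0$ and $\sum a_i=1$. We now allow circuits to contain
\emph{activation gates}, for which $k_v=\hat\sigma_v(k_{v_1})$. We assume that
\begin{equation}\label{eq:holder}
|\hat\sigma_v(t)-\hat\sigma_v(t')|\le\Delta\,|t-t'|^{\beta_v}
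\end{equation}
for some $\Delta\ge1$ and $\beta_v\in(0,1]$. Let $\beta$ be the smallest product
of the exponents $\beta_v$ along a directed path.

\begin{theorem}[Learning with activations]\label{thm:skel}
Let $k$ be computed by a circuit of size $s$ with activation gates. There is an
algorithm that, given $m$ i.i.d.\ examples from any $\cd$, returns $\hat f$ with
\[
\E L_\cd(\hat f)\le\inf_{\|f\|_k\le B}L_\cd(f)+\frac{5\rho B}{2\sqrt m}
\]
in expected time $m^{1+\omega/3}\,\poly(s,1/\beta,\log(\Delta m))$.
\end{theorem}

The algorithm replaces each activation by a sparse polynomial. These polynomials
depend on the circuit and on $m$ but not on the data. We regard them as part of
the algorithm and do not charge for finding them. The proof uses two lemmas.

\begin{lemma}\label{lem:sparse}
Let $\hat\sigma_v$ satisfy~\eqref{eq:holder} and let $0<\epsilon<\frac12$. There
is a polynomial conjugate activation within $\epsilon$ of $\hat\sigma_v$ on
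$[-1,1]$ that can be computed by $\poly(\log(\Delta/\epsilon)/\beta_v)$ sum and
product gates.
\end{lemma}

\begin{proof}
We have $\sum_{i\ge n}a_i\le2(1-\hat\sigma_v(1-1/n))\le2\Delta n^{-\beta_v}$. For
$n=\lceil(8\Delta/\epsilon)^{1/\beta_v}\rceil$, moving this mass to degree $0$
changes the function by at most $\epsilon/2$. Divide the degrees $1,\dots,n-1$
into classes by parity and by dyadic interval $[J,2J)$. By Carath\'eodory's
theorem, the weights in a class can be replaced by nonnegative weights on at most
$q$ of its degrees that have the same moments of orders $0,\dots,q-1$.

For $0<|t|\le1$, the function $\zeta\mapsto|t|^\zeta$ is bounded by $1$ on the
complex disc with center and radius $3J/2$. By Cauchy's estimates, on $[J,2J]$ it
is within $\frac32\cdot3^{-q}$ of a polynomial of degree $q-1$. So the
replacement changes the function by at most $3^{1-q}$ times the mass of the
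class, and $q=O(\log(1/\epsilon))$ suffices. The $O(q\log n)$ remaining monomials
are computed by repeated squaring.
\end{proof}

\begin{lemma}\label{lem:perturb}
Let $k,k^\circ$ be bounded kernels with $|k-k^\circ|\le\epsilon$. For every
$f\in\ch_k$ and every $\chi$ there is $f^\circ$ with
$\|f^\circ\|_{k^\circ}\le\|f\|_k$ and
$\|f-f^\circ\|_\chi\le\sqrt\epsilon\,\|f\|_k$.
\end{lemma}

\begin{proof}
Assume $\|f\|_k=1$, and let $K,K^\circ$ be the integral operators of the kernels
on $L^2(\chi)$. The set
$\{f^\circ+\xi:\|f^\circ\|_{k^\circ}^2+\|\xi\|_\chi^2/\epsilon\le1\}$ is a
continuous linear image of a Hilbert ball, so it is closed and convex. Its
support function at $g$ is
\[
\big(\inner{g,K^\circ g}+\epsilon\|g\|_\chi^2\big)^{1/2}
\ge\inner{g,Kg}^{1/2}\ge\inner{g,f}\,.
\]
Hence the set contains $f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:skel}]
Apply Lemma~\ref{lem:sparse} to every activation, with
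$\epsilon=(4m(3\Delta)^s)^{-1/\beta}$, and follow the uniform error of the
kernels through the circuit. Sum and pooling gates do not increase it, and a
product gate at most doubles it. An activation gate turns an error $\delta$ into
at most $\epsilon+\Delta\delta^{\beta_v}$. By induction, the error at the output
is at most $(3\Delta)^s\epsilon^\beta=1/(4m)$. Run the algorithm of
Theorem~\ref{thm:learn} on the new circuit. By Lemma~\ref{lem:perturb}, the
change of kernel adds at most $\rho B/(2\sqrt m)$ to the loss.
\end{proof}

\begin{example}[Computation skeletons]
In a skeleton~\cite{DFS,DFGS}, each internal node applies a conjugate activation
to the average of the kernels that enter it. The base spaces $\{\pm1\}$, $[n]$,
the circle and $\mathbb S^{d-1}$ give input gates. If each $\hat\sigma_v'(1)$ is
at most $\Delta$, then $\beta=1$. The overhead in Theorem~\ref{thm:skel} is
polynomial in the number of nodes, the input dimensions and $\log(\Delta m)$. In
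comparison, drawing a single feature in~\cite{DFGS} can take
$\Delta^{\rm depth}$ steps in expectation.
\end{example}

\begin{example}[Gaussian base kernels]
We have $|\cos^n(\delta/\sqrt n)-e^{-\delta^2/2}|\le\delta^4/(8n)$. So on
$[-R,R]^d$ the Gaussian kernel is within $\epsilon$ of a product of powers of
kernels on the circle, which has a circuit of size
$\poly(d,\log(R/\epsilon))$. This error propagates as in the proof above.
Gaussian base kernels may therefore be used too, at a cost polylogarithmic
in~$R$.
\end{example}

\begin{example}[Tangent kernels]
The tangent kernel~\cite{Jacot} of a skeleton obeys
$\Theta_v=k_v+\hat\sigma_v'(\bar k)\,\bar\Theta$, where the bars denote averages
over the incoming nodes. After each $\Theta_v$ is divided by its diagonal value,
this is a circuit. For the ReLU, $\hat\sigma$ is $1$-Lipschitz, and
$\hat\sigma'(t)=1-\arccos(t)/\pi$ satisfies~\eqref{eq:holder} with exponent
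$\frac12$. No $\Theta_v$ enters an activation, so a path meets $\hat\sigma'$ at
most once. Thus $\beta=\frac12$ at every depth.
\end{example}

\begin{example}[Convolutional kernels on unnormalized images]
For the ReLU convolutional kernels and tangent kernels of~\cite{Arora}, let the
positions be the pixels. Write each kernel in their recursion as
$n(x,i)\,n(x',i')$ times a normalized kernel. A shift is a pooling gate, and a
sum of kernels is a sum gate whose coefficients are ratios of the norms $n$.
Since the ReLU is homogeneous, its conjugate acts on the normalized kernel. Scale
the images so that the norms in the last layer are at most $1$. The readout, with
or without global average pooling, is then formed by pooling and sum gates. Both
kernels are learned in time $m^{1+\omega/3}$ times a polynomial in the depth, the
image size and $\log m$.
\end{example}

\begin{remark}
The results are asymptotic. The polynomial factors are large, and we have not
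analyzed finite precision. Kernels that renormalize after an intermediate pooling
layer can violate the condition $\sum_j|A_{ij}|\le1$ and are not covered. We do
not know whether the exponent $1+\omega/3$ is optimal.
\end{remark}

\end{document}
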